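# The Extension Complexity of Minimum Spanning Tree Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In minimum spanning tree interdiction, an attacker deletes edges at minimum cost until no spanning tree of weight below a threshold survives. Wei, Walteros and Pajouh studied three polytopes for this problem: the critical spanning tree relaxation, the critical edge set relaxation, and the convex hull of feasible attacks. They showed that the first has no polynomial-time constructible extended formulation unless P = NP. We prove, without complexity assumptions, that over simple $n$-vertex graphs with unrestricted weights each of the three has worst-case linear extension complexity $n^{(1/2+o(1))n}$. Auxiliary variables can thus reduce the size of an exact description to about the square root of Cayley's tree count, and in general no further. For each fixed $\varepsilon>0$, the lower bound $n^{(1/2-\varepsilon)n}$ uses weights of $O(n\log n)$ bits. For the convex hull of attacks, it persists if any edge-cut solutions are discarded. It follows that polynomial-size mixed-binary formulations need $\Theta(n\log n)$ binary variables in the worst case.

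**Keywords:** Network Interdiction, Minimum Spanning Tree, Extended Formulations, Nonnegative Rank.

## 1 Introduction and Motivation

We consider a game on a graph whose edges have weights and deletion costs. An attacker deletes edges, and a defender then chooses a minimum spanning tree of what remains. The attacker seeks the cheapest attack that forces the defender's weight up to a threshold $r$.

Wei et al. (2021) gave two covering formulations of this game. The *critical spanning tree* formulation (CST) has one constraint for each tree of weight below $r$, hence up to $n^{n-2}$ constraints. The *critical edge set* formulation (CES) gives up some solutions that disconnect the graph, in exchange for stronger constraints that are no more numerous. They also showed, assuming P ≠ NP, that no extended formulation of the CST relaxation can be built in polynomial time.

These results leave open how much auxiliary variables, or the removal of edge cuts, can save. The traveling salesman polytope also has $n^{\Theta(n)}$ vertices, yet dynamic programming describes it with $2^{O(n)}$ inequalities. We show that no comparable saving exists here, and we identify the best possible exponent.

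### 1.1 Previous Work

Frederickson and Solis-Oba (1999) established hardness and approximation results for the problem. Recent work includes an exact algorithm (Weninger and Fukasawa 2024) and approximations for the minimum-cost version (Ostrovsky et al. 2025) and the fixed-budget version (Luo et al. 2026). Our starting point is the conditional size bound of Wei et al. (2021, Corollary 2). Result numbers refer to their preprint.

The closest unconditional results concern knapsack polytopes with $N$ items. The lower bound $2^{\Omega(\sqrt N)}$ of Pokutta and Van Vyve (2013) was raised to $2^{\Omega(N/\log N)}$ by Göös et al. (2018), and to $2^{\Omega(N)}$ by Pelleriti and Pokutta (2026). The last result builds on Kothari and Lin (2026) and also covers semidefinite formulations. Spending one vertex per item gives $2^{\Omega(n)}$ in our setting. We know of no earlier superexponential bound stated for the three polytopes. Moreover, these techniques lose constant factors in the exponent, whereas our aim is the exact constant.

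Several of our tools come from earlier work. The upper bound uses the meet-in-the-middle method of Horowitz and Sahni (1974). The lower bound is a hyperplane separation argument, as in Rothvoss (2017). It uses a parity contradiction on an expander, as in Göös et al. (2018), and a test function of the kind introduced by Grigoriev (2001). Decomposing rectangles into subcubes is the approach of Göös et al. (2016) and Kothari et al. (2022). Their theorems need an alphabet whose size is a large power of the number of coordinates, which our graphs cannot supply. We instead decompose one block of constant length, using a partition in the style of Alon et al. (2007). We then combine the blocks with the tensorization argument of Bonami (1970) and Beckner (1975), applied to nonlinear maps.

### 1.2 Our Contributions

1. For every simple graph and all weights, we describe each of the three polytopes with $n^{n/2}\,2^{O(n\log\log n)}$ inequalities (Theorem 1).

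2. For every $\varepsilon>0$ and all large $n$, we construct simple graphs with $O_\varepsilon(n\log n)$-bit weights on which $n^{(1/2-\varepsilon)n}$ inequalities are necessary (Theorem 3). The bound covers every polytope between the two relaxations. It also covers every integer hull obtained by discarding edge cuts.

3. We determine, within a factor of $2+o(1)$, the worst-case number of binary variables in a polynomial-size mixed-binary formulation (Corollary 1).

Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds, Section 5 treats binary variables, and Section 6 concludes. All proofs appear in Appendix A.

## 2 Problem Definition

Let $G=(V,E)$ be a simple connected graph with $n$ vertices, $m$ edges and rational weights $\mathbf w\ge \mathbf 0$, and let $r$ be a rational threshold. We identify a tree with its edge set. We write $\chi^S$ for the incidence vector of $S$, and $x(S)$ for $\sum_{e\in S}x_e$.

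### 2.1 The Three Polytopes

A spanning tree is *critical* if its weight is less than $r$. A forest $K$ is a *critical edge set* if every spanning tree containing $K$ is critical. An attack $S\subseteq E$ is *feasible* if it meets every critical tree. Define

$$
\begin{aligned}
\mathcal P_{cst}&=\{\mathbf x\in[0,1]^E: x(T)\ge1 \text{ for all critical trees } T\},\\
\mathcal P_{ces}&=\{\mathbf x\in[0,1]^E: x(K)\ge1 \text{ for all critical edge sets } K\},\\
\mathcal P&=\operatorname{conv}\{\chi^S: S \text{ is feasible}\}.
\end{aligned}
$$

Critical trees are critical edge sets, so $\mathcal P_{ces}\subseteq\mathcal P_{cst}$. Let $\mathcal P^\circ$ be the convex hull of the feasible attacks that leave $G$ connected. By Wei et al. (2021, Theorem 8), the integer hull of CES lies between $\mathcal P^\circ$ and $\mathcal P$.

We call an instance *nontrivial* if every edge lies in a critical tree and some spanning tree weighs more than $r$. These are the standing assumptions of Wei et al.

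### 2.2 Extension Complexity

The *extension complexity* $\operatorname{xc}(\mathcal R)$ of a polytope $\mathcal R$ is the least number of inequalities in a linear system whose solution set has $\mathcal R$ as a linear image. The system may depend arbitrarily on $(G,\mathbf w,r)$. Deletion costs enter only the objective.

The *nonnegative rank* $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. Taking faces or linear images does not increase extension complexity. We also use three standard facts.

* **(F1)** (Yannakakis 1991) If the points $\mathbf x^i$ lie in $\mathcal R$ and the affine functions $\psi_j$ are nonnegative on $\mathcal R$, then $\operatorname{rank}_+[\psi_j(\mathbf x^i)]\le\operatorname{xc}(\mathcal R)+1$.
* **(F2)** (Balas 1979) For finitely many polytopes, $\operatorname{xc}(\operatorname{conv}\bigcup_i\mathcal R_i)\le\sum_i(\operatorname{xc}(\mathcal R_i)+1)$.
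* **(F3)** (Martin 1991) The polytope $\{\mathbf x\in[0,1]^m:\mathbf x\cdot\mathbf z\ge1\ \forall\mathbf z\in\mathcal R\}$ has extension complexity at most $\operatorname{xc}(\mathcal R)+2m+1$.

## 3 Extended Formulations

One construction serves all three polytopes. Given a linear order $\prec$ on the edges and a spanning tree $T$, let

$$S(T)=\{f\notin T: f\prec e \text{ for some edge } e \text{ on the } T\text{-path between the ends of } f\}.$$

These are the edges that must be deleted for Kruskal's algorithm, run in the order $\prec$, to return $T$.

**Proposition 1** *Let $H$ be a connected loopless multigraph with $n$ vertices, maximum degree at most $2n$, edge weights $\mathbf w$ and an arbitrary edge order $\prec$. For every half-line $J\subseteq\mathbb R$, the polytope*

$$\operatorname{conv}\{(\chi^T,\chi^{S(T)}): T \text{ a spanning tree of } H,\ w(T)\in J\}$$

*has extension complexity at most $n^{n/2}\,2^{O(n\log\log n)}$.*

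The proof splits each tree into two halves that contribute independently to $S(T)$. A sorted list then enforces the condition on their total weight.

**Theorem 1** *For every instance on a simple $n$-vertex graph, each of $\mathcal P_{cst}$, $\mathcal P_{ces}$ and $\mathcal P$ has extension complexity at most $n^{n/2}\,2^{O(n\log\log n)}$.*

## 4 Polyhedral Lower Bounds

We first construct a matrix whose nonnegative rank is close to its number of columns on a logarithmic scale. We then realize it as a matrix of slacks in an interdiction instance.

### 4.1 A Parity Matrix

Fix an integer $\tau\ge2$ and set

$$t=\tau^2,\qquad h=\tau^3,\qquad d=2h,\qquad \eta=1/d^2,\qquad \rho=1/(1-\eta).$$

Fix a prime $p\ge d^h$. Let $\mathbb F$ be the field with $Q=p^b$ elements, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_p$ be its trace. The phrase "$Q$ is large" means that $Q$ exceeds a constant depending only on $\tau$ and $p$.

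**Proposition 2** *If $Q$ is large, there is an $h$-dimensional subspace $C\subseteq\mathbb F^d$ with the following properties.*

1. *A vector of $C$ that vanishes on $h$ coordinates is zero.*
2. *Let $I\subseteq[d]$ with $|I|\le h$, and let $\xi\in\mathbb F_p^{[d]\setminus I}$ take no value more than $h$ times. If $y,y'\in C$ satisfy $y_I=0$ and $y'_i=\xi_iy_i$ for all $i\notin I$, then $y=0$.*

Fix such a $C$, and let $C^\perp$ be its orthogonal complement. For $u\in C^\perp$ and $y\in C$, put

$$z(u,y)=(\operatorname{Tr}(u_iy_i))_{i\in[d]}.$$

This vector lies in $Z=\{z\in\mathbb F_p^d:\sum_i z_i=0\}$.

Let $\Gamma$ be a simple $d$-regular graph on $[k]$ whose adjacency eigenvalues, apart from one eigenvalue $d$, have absolute value at most $2\sqrt d$. Since $d$ is even, such a graph exists for every sufficiently large $k$ (Friedman 2008). List the neighbors of $j$ as $N_j(1),\dots,N_j(d)$.

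**Definition 1 (Parity Matrix)** *The rows of $M$ are the pairs $(\mathbf u,s)$ with $\mathbf u=(u^1,\dots,u^k)\in(C^\perp)^k$, $s\in\mathbb F_p^k$ and $\sum_v s_v=1$. The columns are the tuples $\mathbf y=(y^1,\dots,y^k)\in C^k$. With $z^j=z(u^j,y^j)$, define*

$$\sigma_v=s_v-\sum_{(j,i):\,N_j(i)=v}z^j_i\qquad(v\in[k]).\tag{1}$$

*The entry of $M$ is $|\sigma|-1$, where $|\sigma|$ counts the nonzero coordinates of $\sigma$.*

Since $\sum_v\sigma_v=1$, all entries are nonnegative.

### 4.2 Decomposing Rank-One Matrices

A *cell* is a nonempty set obtained from $Z$ by prescribing the coordinates in some $I\subseteq[d]$. It is *wide* if $|I|\le h-t$, and the coordinates outside $I$ are then called *free*. Let $\mathcal D$ consist of all wide cells and all singletons of $Z$, so that $|\mathcal D|\le(p+1)^d$. Let $\mu_D$ be the uniform probability distribution on $D$, and set

$$\kappa_D=\begin{cases}Q^{2h\eta}&\text{if } D \text{ is wide},\\ Q^{(h+t+2)\eta}&\text{if } D \text{ is a singleton}.\end{cases}$$

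For $\alpha:C^\perp\to\mathbb R_+$ and $y\in C$, define $\nu_{\alpha,y}(z)=\sum_{u:\,z(u,y)=z}\alpha(u)$. All norms use counting measure.

**Proposition 3** *If $Q$ is large, there are maps $\Theta_D:\mathbb R_+^{C^\perp}\to\mathbb R_+^{C}$ for $D\in\mathcal D$, not necessarily linear, such that for all $\alpha$ and $y$,*

$$\nu_{\alpha,y}=\sum_{D\in\mathcal D}(\Theta_D\alpha)(y)\,\mu_D\qquad\text{and}\qquad\|\Theta_D\alpha\|_{1/\eta}\le\kappa_D\|\alpha\|_\rho .$$

This decomposition is exact, so it can be repeated over any number of blocks without accumulating an error.

**Proposition 4** *Let $Q$ be large, $f:(C^\perp)^k\to\mathbb R_+$ and $g:C^k\to\mathbb R_+$. There are numbers $\theta_{\mathbf D}$, indexed by $\mathbf D\in\mathcal D^k$, such that*

$$0\le\theta_{\mathbf D}\le\|f\|_\rho\|g\|_\rho\prod_j\kappa_{D_j}$$

*and, for all $z^1,\dots,z^k\in Z$,*

$$\sum_{\mathbf u,\mathbf y:\ z(u^j,y^j)=z^j\ \forall j}f(\mathbf u)g(\mathbf y)=\sum_{\mathbf D}\theta_{\mathbf D}\prod_j\mu_{D_j}(z^j).$$

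We pair $M$ with a test function on which it is negative. Terms with many wide cells contribute nonnegatively to this test, and all other terms have small coefficients. This yields the main estimate.

**Theorem 2** *If $Q$ is large, then $\operatorname{rank}_+M\ge Q^{(h-10t)k}$.*

The threshold on $Q$ does not depend on $k$. This is what allows the matrix to fit in a simple graph with only $k+o(k)$ vertices.

### 4.3 The Interdiction Instances

The graph has $k$ *clients*, indexed by $[k]$, and $q=Q^d d^{hb}$ *hubs*. Our choice of $p$ gives $q\le Q^{d+1}$. Each client $v$ has $q$ *options*. An option specifies:

* a value $y^j_i\in\mathbb F$ for each of the $d$ pairs $(j,i)$ with $N_j(i)=v$;
* a vector of carries $c^v\in\{1,\dots,d\}^{hb}$.

A *choice* $\mathbf o$ assigns an option to every client.

Over $\mathbb F_p$, the space $C$ is defined by $hb$ equations $\sum_i\ell_{li}(y_i)=0$, where each $\ell_{li}:\mathbb F\to\mathbb F_p$ is linear. Read the values of $\ell_{li}$ as integers in $\{0,\dots,p-1\}$, and consider the integer equations

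$$\sum_{i=1}^d\ell_{li}(y^j_i)+p\,c^j_l=pd\qquad(j\in[k],\ l\in[hb]).\tag{2}$$

They can hold only if $\mathbf y\in C^k$, and each such $\mathbf y$ has exactly one suitable set of carries.

Assign each equation its own digit in base $2pd$. Let $a_{v,o}$ be the integer whose digits are the contributions of option $o$ of client $v$ to the left sides. Let $W$ be the integer with all these digits equal to $pd$. Every left side is less than $2pd$, so

$$a(\mathbf o):=\sum_v a_{v,o_v}=W\quad\text{if and only if }\mathbf o\text{ satisfies (2)}.$$

We call such a choice *exact*. Exact choices correspond bijectively to the columns of $M$.

Distinct options of a client have distinct values $a_{v,o}$, because $\Gamma$ is simple and $C$ has no vector with exactly one nonzero coordinate. Number the options so that $a_{v,1}<\dots<a_{v,q}$.

Form $G$ by joining the hubs $1,\dots,q$ in a path of zero-weight edges. Join each client $v$ to each hub $o$ by an edge $(v,o)$ of weight $L+a_{v,o}$, where $L=W+2$. Put $r_0=kL+W$.

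**Proposition 5** *The instances with thresholds $r_0$ and $r_0+1$ are nontrivial. A polytope $\mathcal R$ satisfies $\operatorname{xc}(\mathcal R)\ge\operatorname{rank}_+M-1$ in each of the following cases:*

1. *$r=r_0+1$ and $\mathcal P_{ces}\subseteq\mathcal R\subseteq\mathcal P_{cst}$;*
2. *$r=r_0$ and $\mathcal P^\circ\subseteq\mathcal R\subseteq\mathcal P$.*

**Theorem 3** *For every $\varepsilon>0$ and all sufficiently large $n$, there are a simple $n$-vertex graph, nonnegative integer weights of $O_\varepsilon(n\log n)$ bits, and an integer $r_0$ such that the thresholds $r_0$ and $r_0+1$ give nontrivial instances and*

$$\operatorname{xc}(\mathcal R)\ge n^{(1/2-\varepsilon)n}$$

*for every polytope $\mathcal R$ in either case of Proposition 5. Consequently, the maximum extension complexity of each of $\mathcal P_{cst}$, $\mathcal P_{ces}$ and $\mathcal P$ over instances on simple $n$-vertex graphs is $n^{(1/2+o(1))n}$.*

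## 5 Mixed-Binary Formulations

A *mixed-binary formulation* is a linear system, with some variables restricted to $\{0,1\}$, whose solutions project onto a set with convex hull $\mathcal P$. The compact dualized model in Wei et al. (2021) has one binary variable per edge, so it has $\Theta(n^2)$ of them on dense graphs.

**Corollary 1** *Every instance has a mixed-binary formulation with $n\lceil\log_2n\rceil+1$ binary variables and size polynomial in the input length. On the instances of Theorem 3 with $r=r_0$, every mixed-binary formulation with $B$ binary variables and $N$ inequalities satisfies*

$$B+\log_2(N+1)\ge(1/2-\varepsilon)\,n\log_2n.$$

## 6 Concluding Remarks

The two covering relaxations and the integer hull have the same worst-case exponent, $1/2$. Discarding edge cuts does not lower this exponent for the integer hull.

Our lower bounds concern exact linear descriptions and use large weights. They do not exclude small approximate formulations, or small relaxations strictly tighter than $\mathcal P_{ces}$. We also leave open the semidefinite exponent and the factor of two in Corollary 1.

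## A Mathematical Proofs

### Proof of Proposition 1

Fix a spanning tree $T$. For $e\in T$, the *cluster* of $e$ is the component containing $e$ in the forest $\{f\in T:f\preceq e\}$. Its largest edge is $e$, and every edge of $T$ leaving it is larger than $e$. Deleting $e$ splits it into two parts, each a cluster or a single vertex.

*Claim.* If a cluster has at least $a$ edges, it contains at most $\lceil\log_2(a+1)\rceil$ vertex-disjoint clusters with exactly $a$ edges in total.

We use induction on the size of the cluster. The claim is clear if $a=0$ or the cluster has exactly $a$ edges. Otherwise its parts have $a_1\ge a_2$ edges, with $a\le a_1+a_2$. If $a\le a_1$, recurse in the first part. If not, take the first part whole and recurse in the second with $a-a_1\le\lfloor a/2\rfloor$. This proves the claim.

Apply the claim to $T$ with $a=\lfloor n/2\rfloor$. Record the vertex sets $U_1,\dots,U_s$ of the resulting clusters and their largest edges $e_1,\dots,e_s$, and call this record a *type*. Since $s=O(\log n)$, there are $2^{O(n\log\log n)}$ types.

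For a fixed type, define two families.

* $\mathcal A$ consists of the forests formed by one spanning tree on each $U_j$, with largest edge $e_j$.
* $\mathcal B$ consists of the spanning trees of the graph obtained by contracting each $U_j$, subject to every tree edge incident with $U_j$ being larger than $e_j$.

Each union $A\cup B$ with $A\in\mathcal A$ and $B\in\mathcal B$ is a spanning tree, and every tree of this type is such a union. Counting choices of parent edges gives $|\mathcal A|\le(2n)^{n/2}$ and $|\mathcal B|\le(2n)^{n/2}n^s$.

Let $T=A\cup B$. If an edge has both ends in one $U_j$, its membership in $T$ and in $S(T)$ depends only on $A$. For any other edge, consider the $T$-path between its ends. If this path uses an edge inside $U_j$, it also uses an edge of $B$ incident with $U_j$, which is larger. Its largest edge therefore depends only on $B$. Hence

$$(\chi^T,\chi^{S(T)})=\phi_1(A)+\phi_2(B)$$

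for suitable vectors $\phi_1(A)$ and $\phi_2(B)$.

Sort $\mathcal B$ by weight as $B_1,B_2,\dots$, in the direction that makes $\{i:w(A)+w(B_i)\in J\}$ a suffix for every $A$. Build an acyclic network with a node for each $B_i$ and the following arcs:

* for each $A$ with a nonempty suffix, an arc labeled $\phi_1(A)$ from the source to the start of that suffix;
* an arc labeled $\mathbf 0$ from each $B_i$ to $B_{i+1}$;
* an arc labeled $\phi_2(B_i)$ from each $B_i$ to the sink.

Source-sink paths correspond to the pairs with $w(A)+w(B)\in J$. The unit flow polytope has at most $|\mathcal A|+2|\mathcal B|$ inequalities and maps linearly onto the convex hull of their vectors. Applying (F2) over all types completes the proof. □

### Proof of Theorem 1

*The polytope $\mathcal P_{cst}$.* Apply Proposition 1 to $G$ with $J=(-\infty,r)$, project onto $\chi^T$, and use (F3).

*The polytope $\mathcal P_{ces}$.* Replace every edge $e$ by two copies $e^0,e^1$ of weight $w_e$. Order all 0-copies first, followed by the 1-copies in nonincreasing order of weight.

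For a tree $T$ of this multigraph, let $K=\{e:e^0\in T\}$. The set $S(T)$ contains no 1-copy exactly when $T$ is the output of Kruskal's algorithm on the 0-copies of $K$ together with all 1-copies. In that case $T$ represents a heaviest spanning tree of $G$ containing $K$, so $K$ is critical exactly when $w(T)<r$. Every forest $K$ arises in this way.

The convex hull of the critical edge sets is therefore a projection of a face of the polytope in Proposition 1. Now use (F3).

*The polytope $\mathcal P$.* Order the edges by nondecreasing weight. If $w(T)\ge r$, then $S(T)$ is feasible, since $T$ is a minimum spanning tree of $G-S(T)$. Conversely, let $S$ be feasible. If $G-S$ is connected, its Kruskal tree $T$ satisfies $w(T)\ge r$ and $S(T)\subseteq S$. Otherwise $S$ contains one of the fewer than $2^n$ cuts defined by vertex bipartitions.

Let $\mathcal R$ be the convex hull of these cuts and of the sets $S(T)$ with $w(T)\ge r$. Feasibility is preserved under supersets, so

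$$\mathcal P=\{\mathbf x:\mathbf z\le\mathbf x\le\mathbf 1\text{ for some }\mathbf z\in\mathcal R\}.$$

Proposition 1 and (F2) give the bound. □

### Proof of Proposition 2

We seek $C=\{(g_i\cdot a)_{i\in[d]}:a\in\mathbb F^h\}$ for suitable $g_1,\dots,g_d\in\mathbb F^h$. For each pair $(I,\xi)$ in property 2, consider the square linear system in $(a,a')\in\mathbb F^{2h}$ given by

$$g_i\cdot a=0\quad(i\in I),\qquad g_i\cdot(a'-\xi_ia)=0\quad(i\notin I).$$

Its determinant is a polynomial of degree at most $d$ in the entries of the $g_i$. We show that it is nonzero.

The set $I$ and the level sets of $\xi$ partition $[d]$ into classes of size at most $h$. List the indices class by class, and pair positions $l$ and $l+h$. Each pair meets two different classes. Give both indices of pair $l$ the $l$-th unit vector. Their two equations force $a_l=a'_l=0$, so the system is nonsingular for this assignment.

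There are at most $(p+1)^d$ pairs $(I,\xi)$. If $Q>d(p+1)^d$, the product of their determinants is nonzero at some point. At that point all the systems are nonsingular, which gives property 2. Taking $|I|=h$, $\xi=0$ and $a'=0$ shows that any $h$ of the $g_i$ are independent. This gives $\dim C=h$ and property 1. □

### Proof of Proposition 3

Let $\zeta$ be a primitive complex $p$-th root of unity. Every $\nu:Z\to\mathbb R_+$ is a nonnegative combination of the $\mu_D$. Let $\operatorname{def}(\nu)$ be the least possible total coefficient of the singletons in such a combination. This function is subadditive, positively homogeneous, and at most $\|\nu\|_1$.

Fix an optimal combination for each $\nu$, and let $(\Theta_D\alpha)(y)$ be the coefficient of $\mu_D$ for $\nu_{\alpha,y}$. The required identity holds by construction. Moreover,

$$(\Theta_D\alpha)(y)\le\|\alpha\|_1\le Q^{h\eta}\|\alpha\|_\rho .$$

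Since $|C|=Q^h$, the norm bound follows for wide cells. For singletons it suffices, by duality of norms, to prove that for all $\alpha,\beta\ge0$,

$$\sum_{y\in C}\beta(y)\operatorname{def}(\nu_{\alpha,y})\le Q^{(h+t+2)\eta}\|\alpha\|_\rho\|\beta\|_\rho.\tag{3}$$

Write $\nu_{X,y}$ when $\alpha$ is the indicator of $X$. We first show that for all $X\subseteq C^\perp$ and $Y\subseteq C$,

$$\sum_{y\in Y}\operatorname{def}(\nu_{X,y})\le(4Q^{h+t+1})^\eta\,(|X||Y|)^{1-\eta}.\tag{4}$$

The left side is at most $|X||Y|$, so we may assume $|X||Y|\ge4Q^{h+t+1}$.

We record two consequences of Proposition 2(1), valid for $|I|\le h$. First, at most $Q^{h-|I|}$ vectors of $C$ have a given restriction to $I$. Second, $C\cap\mathbb F^I=\{0\}$, where $\mathbb F^I$ denotes the vectors supported on $I$. Hence

$$U_I:=\{u\in C^\perp:u_I=0\}=(C+\mathbb F^I)^\perp$$

has exactly $Q^{h-|I|}$ elements.

*Step 1: Partitioning $X$ and $Y$.* The *profile* of $u\in X$ is the function $\pi$ that assigns to each $J\subseteq[d]$ the largest power of two not exceeding $|\{u'\in X:u'_J=u_J\}|$. Define profiles $\pi'$ for elements of $Y$ in the same way. Each side has at most $N_0=(1+h\log_2Q)^{2^d}$ profiles.

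For each pair $(\pi,\pi')$ of profiles that occur, choose a set $I$ maximizing

$$F(I)=\pi(I)\pi'(I)\,Q^{(1+1/h)|I|}\qquad\text{subject to }|I|\le h.$$

Then

$$Q^{h+t+1}\le|X||Y|/4\le F(\emptyset)\le F(I)\le Q^{2h-|I|+1}.$$

It follows that

$$|I|\le h-t\qquad\text{and}\qquad\pi(I)\pi'(I)\ge Q^{h-|I|+1}.\tag{5}$$

Partition the elements of $X$ with profile $\pi$ into groups $A$ according to $u_I$. Each group has at most $2\pi(I)$ elements. There are at most $|X|/\pi(I)$ groups, because they lie in distinct fibers of $X$ of size at least $\pi(I)$. Partition the elements of $Y$ with profile $\pi'$ into groups $B$ in the same way.

*Step 2: Reducing to character sums.* Fix groups $A$ and $B$. For $y\in B$, the function $\nu_{A,y}$ is supported on a cell $D$ with prescribed set $I$. This cell is wide by (5).

The cell is a coset of $\{z\in Z:z_I=0\}$. The characters of this group are indexed by $\xi\in\mathbb F_p^{[d]\setminus I}$ modulo constant vectors. Represent each nontrivial character by a vector $\xi$ in which $0$ is a most frequent value, and put

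$$S_\xi(y)=\sum_{u\in A}\zeta^{\operatorname{Tr}(\sum_{i\notin I}\xi_iu_iy_i)}.$$

Fourier inversion gives $\nu_{A,y}\ge(|A|-\sum_\xi|S_\xi(y)|)\,\mu_D$. Together with the trivial bound $\operatorname{def}(\nu_{A,y})\le|A|$, this yields

$$\operatorname{def}(\nu_{A,y})\le\sum_\xi|S_\xi(y)|.\tag{6}$$

*Step 3: Bounding the character sums.* We claim that each of these $\xi$ satisfies

$$\sum_{y\in B}|S_\xi(y)|\le4\pi(I)\pi'(I)\,Q^{-1/d}.\tag{7}$$

Let $J\neq\emptyset$ be the support of $\xi$.

Suppose first that $|I|+|J|\le h$. The sum $S_\xi(y)$ depends only on $y_J$. At most $2\pi(I\cup J)$ elements of $A$ share a restriction to $J$, and at most $2\pi'(I\cup J)$ elements of $B$ do. Parseval's identity on $\mathbb F^J$ gives

$$\sum_{y\in B}|S_\xi(y)|^2\le2\pi'(I\cup J)\cdot Q^{|J|}\cdot|A|\cdot2\pi(I\cup J)\le4|A|\,\pi(I)\pi'(I)\,Q^{-|J|/h}.$$

The second inequality uses $F(I\cup J)\le F(I)$. Cauchy–Schwarz and $|A||B|\le4\pi(I)\pi'(I)$ now give (7).

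Suppose instead that $|I|+|J|>h$. Then $\xi$ has fewer than $h$ zeros, so it takes every value fewer than $h$ times. Each $y\in B$ defines a linear functional $u\mapsto\sum_{i\notin I}\xi_iu_iy_i$ on $U_I$.

These functionals are distinct. If two coincide, the difference $\bar y$ of the two vectors has $\bar y_I=0$. Since $U_I^\perp=C+\mathbb F^I$, the vector $(\xi_i\bar y_i)_{i\notin I}$ is the restriction of a vector of $C$. Proposition 2(2) then gives $\bar y=0$.

Distinct functionals define orthogonal characters, and $A$ lies in one coset of $U_I$. By Bessel's inequality,

$$\sum_{y\in B}|S_\xi(y)|^2\le Q^{h-|I|}|A|.$$

Cauchy–Schwarz and (5) bound the left side of (7) by $2\pi(I)\pi'(I)Q^{-1/2}$. This proves (7).

Now use subadditivity, and sum (6) and (7) over characters, groups and profiles. For large $Q$,

$$\sum_{y\in Y}\operatorname{def}(\nu_{X,y})\le4p^dN_0^2\,Q^{-1/d}|X||Y|\le Q^{-h\eta}|X||Y|,$$

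because $h\eta=1/(2d)$ and $N_0$ is polylogarithmic in $Q$. Since $|X||Y|\le Q^{2h}$, the last expression is at most $Q^{h\eta}(|X||Y|)^{1-\eta}$. This proves (4).

*Step 4: Passing to weights.* Sort the values of $\alpha$ as $\alpha_1\ge\alpha_2\ge\cdots$, followed by a zero. Then $\alpha=\sum_i(\alpha_i-\alpha_{i+1})\mathbf 1_{X_i}$ for nested sets with $|X_i|=i$. We have $\alpha_i\le i^{-1/\rho}\|\alpha\|_\rho$ and $i^{1/\rho}-(i-1)^{1/\rho}\le i^{1/\rho-1}$. Therefore

$$\sum_i(\alpha_i-\alpha_{i+1})\,i^{1/\rho}=\sum_i\alpha_i\big(i^{1/\rho}-(i-1)^{1/\rho}\big)\le(1+h\ln Q)\|\alpha\|_\rho.$$

Decompose $\beta$ in the same way and apply (4) to each pair of sets. This bounds the left side of (3) by

$$(4Q^{h+t+1})^\eta(1+h\ln Q)^2\|\alpha\|_\rho\|\beta\|_\rho,$$

which proves (3) for large $Q$. □

### Proof of Proposition 4

Given $\mathbf D$, set $f_0=f$ and define successively

$$f_j(y^{\le j},u^{>j})=\Big(\Theta_{D_j}\big[f_{j-1}(y^{<j},\,\cdot\,,u^{>j})\big]\Big)(y^j).$$

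The function $f_j$ depends only on $D_1,\dots,D_j$. Applying the identity of Proposition 3 to one block at a time gives, by induction on $j$,

$$\sum_{u^{\le j}:\ z(u^l,y^l)=z^l\ \forall l\le j}f(\mathbf u)=\sum_{D_1,\dots,D_j}f_j(y^{\le j},u^{>j})\prod_{l\le j}\mu_{D_l}(z^l).$$

Each step decomposes every summand separately, so linearity is not needed. The required identity follows with $\theta_{\mathbf D}=\sum_{\mathbf y}g(\mathbf y)f_k(\mathbf y)$.

For the bound, fix $u^{>j}$. Proposition 3 and Minkowski's inequality, which applies because $\rho\le1/\eta$, give

$$\|f_j\|_{1/\eta;\,y^{\le j}}\le\kappa_{D_j}\Big\|\,\|f_{j-1}\|_{\rho;\,u^j}\Big\|_{1/\eta;\,y^{<j}}\le\kappa_{D_j}\Big\|\,\|f_{j-1}\|_{1/\eta;\,y^{<j}}\Big\|_{\rho;\,u^j}.$$

Here each subscript names the variables over which the norm is taken. Take the $\rho$-norm over $u^{>j}$ and iterate. We obtain $\|f_k\|_{1/\eta}\le\|f\|_\rho\prod_j\kappa_{D_j}$. Hölder's inequality completes the proof. □

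### Proof of Theorem 2

Define the test function

$$\Phi(\sigma)=\sum_{\xi\in\mathbb F_p^k:\ |\xi|<k/2}\zeta^{\xi\cdot\sigma}.$$

It is real, and $|\Phi|\le p^k$.

*Step 1: The test is negative on $M$.* Expand $|\sigma|-1=\sum_{|\xi'|\le1}c_{\xi'}\zeta^{\xi'\cdot\sigma}$ on $\mathbb F_p^k$. Setting $\sigma=0$ gives $\sum c_{\xi'}=-1$.

On the hyperplane $\sum_v\sigma_v=1$, the character indexed by $\xi+\xi'$ has mean zero unless $\xi+\xi'$ is a constant vector. Since $|\xi+\xi'|<k$, it is constant only if $\xi=-\xi'$. Each such $\xi$ occurs in $\Phi$, because $k>2$. Thus $\Phi(\sigma)(|\sigma|-1)$ has mean $-1$ on the hyperplane.

For fixed $\mathbf u$ and $\mathbf y$, a uniformly random $s$ makes $\sigma$ uniform on this hyperplane. We may therefore fix an $s$ with

$$\sum_{\mathbf u,\mathbf y}\Phi(\sigma)\,M_{(\mathbf u,s),\mathbf y}\le-Q^{2hk}.\tag{8}$$

*Step 2: Many wide cells give a nonnegative contribution.* Suppose that more than $4dk/t^2$ entries of $\mathbf D$ are wide. For each wide $D_j$, let $F_j=\{N_j(i): i\text{ is free in }D_j\}$, so that $|F_j|\ge h+t$. Consider the components of the hypergraph on $[k]$ with hyperedges $F_j$.

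Some component has more than $k/2$ vertices. To see this, note that the eigenvalue bound gives, for every $U\subseteq[k]$,

$$\sum_{j}\Big(|\{i:N_j(i)\in U\}|-\frac{d|U|}{k}\Big)^2\le4d|U|.$$

If $|U|\le k/2$, every $j$ with $F_j\subseteq U$ contributes at least $t^2$. So there are at most $4d|U|/t^2$ such indices. If all components had size at most $k/2$, summing over them would give at most $4dk/t^2$ wide entries, a contradiction.

Now draw the $z^j$ independently from the $\mu_{D_j}$, and define $\sigma$ by (1). The mean of $\zeta^{\xi\cdot\sigma}$ vanishes unless $\xi$ is constant on each $F_j$, and hence on each component. For such $\xi$, the value $\xi\cdot\sigma$ is deterministic. It equals $\xi\cdot\sigma^0$ for any fixed outcome $\sigma^0$.

Among the vectors that are constant on components, those with $|\xi|<k/2$ are exactly those that vanish on the large component. They form a subspace, and the sum of a character over a subspace is nonnegative. Hence $\mathbb E\,\Phi(\sigma)\ge0$.

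*Step 3: The remaining terms are small.* If $\mathbf D$ has at most $4dk/t^2$ wide entries, then, since $4dh/t^2=8t$,

$$\prod_j\kappa_{D_j}\le Q^{\eta k(h+t+2)}\,Q^{\eta h\cdot4dk/t^2}=Q^{\eta k(h+9t+2)}.$$

Proposition 4 and Step 2 now show that all nonnegative $f$ and $g$ satisfy

$$\sum_{\mathbf u,\mathbf y}\Phi(\sigma)f(\mathbf u)g(\mathbf y)\ge-p^k(p+1)^{dk}\,Q^{\eta k(h+9t+2)}\|f\|_\rho\|g\|_\rho.\tag{9}$$

Let $R=\operatorname{rank}_+M$. For our fixed $s$, write $M_{(\mathbf u,s),\mathbf y}=\sum_{l=1}^Rf_l(\mathbf u)g_l(\mathbf y)$ with nonnegative factors. Every entry is at most $k$, so $\sum_l(f_l(\mathbf u)g_l(\mathbf y))^\rho\le k^\rho$. Summing over $(\mathbf u,\mathbf y)$ and using Hölder's inequality gives

$$\sum_l\|f_l\|_\rho\|g_l\|_\rho\le R^\eta\,k\,Q^{2hk(1-\eta)}.$$

Combine this with (8), (9) and $k\le2^k$ to obtain

$$R\ge Q^{k(h-9t-2)}\big(2p(p+1)^d\big)^{-k/\eta}.$$

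For $Q\ge(2p(p+1)^d)^{1/\eta}$, this is at least $Q^{k(h-9t-3)}\ge Q^{k(h-10t)}$. □

### Proof of Proposition 5

The spanning trees that contain the hub path correspond to choices. Write $T(\mathbf o)$ for the tree of the choice $\mathbf o$. Its weight is $kL+a(\mathbf o)$. Other spanning trees exist, and each has at least $k+1$ client edges, so it weighs more than $r_0+1$.

Give one client an arbitrary option, and give all other clients zero field values and unit carries. Every left side in (2) is then at most $pd$, and some are smaller. So $a(\mathbf o)<W$. Every edge therefore lies in a critical tree, and both instances are nontrivial.

Fix a row $(\mathbf u,s)$ of $M$. The right side of (1) is determined by the option $o$ of client $v$, using $z^j_i=\operatorname{Tr}(u^j_iy^j_i)$. Let $\varphi_{v,o}$ be $1$ if this value is nonzero and $0$ otherwise. Put $\varphi(\mathbf o)=\sum_v\varphi_{v,o_v}$. If $\mathbf o$ is the exact choice for $\mathbf y$, then $\varphi(\mathbf o)-1=M_{(\mathbf u,s),\mathbf y}\ge0$. Since $a(\mathbf o)$ is an integer, every choice satisfies

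$$\varphi(\mathbf o)+|a(\mathbf o)-W|-1\ge0.\tag{10}$$

*Case 1.* Take a large number $K_0$, and let $K_1=2K_0+\sum_va_{v,q}-W+1$. Pick two hub edges $e$ and $e'$. Define $\mathbf x$ by

$$K_1x_{v,o}=a_{v,q}-a_{v,o}+\varphi_{v,o}-\varphi_{v,q},\qquad K_1x_e=K_0+\sum_v\varphi_{v,q},\qquad K_1x_{e'}=K_0,$$

with $\mathbf x$ zero on the other hub edges. The $a_{v,o}$ are strictly increasing integers, so $\mathbf x\ge\mathbf 0$. For large $K_0$ we also have $\mathbf x\le\mathbf 1$. For every choice,

$$K_1\big(x(T(\mathbf o))-1\big)=\varphi(\mathbf o)+W-a(\mathbf o)-1.\tag{11}$$

Let $K$ be a critical edge set. It contains every hub edge: no hub edge is a bridge, so a forest avoiding one extends to a spanning tree avoiding it, and that tree is not critical. Complete $K$ to a tree $T(\mathbf o)$ by adding $(v,q)$ at each client not yet covered. This tree is critical, so $a(\mathbf o)\le W$. Since $x_{v,q}=0$, relations (10) and (11) give $x(K)=x(T(\mathbf o))\ge1$.

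Thus every row of $M$ gives a point of $\mathcal P_{ces}\subseteq\mathcal R$. Every exact choice gives a critical tree, whose inequality is valid on $\mathcal R$. By (11), the matrix of their slacks is $M$, up to positive scaling of the rows. Apply (F1).

*Case 2.* The numbers $\gamma_{v,o}=a_{v,o}+\varphi_{v,o}$ are nonnegative and nondecreasing in $o$. Let $E_0$ consist of the hub edges and the edges $(v,q)$. Define

$$\psi(\mathbf x)=\sum_v\Big(\gamma_{v,1}+\sum_{o<q}(\gamma_{v,o+1}-\gamma_{v,o})\,x_{v,o}\Big)+(W+1)\big(x(E_0)-1\big).$$

Let $S$ be a feasible attack. If $S$ meets $E_0$, then $\psi(\chi^S)\ge0$. Otherwise let $(v,o_v)$ be the lightest surviving edge at each client $v$. The tree $T(\mathbf o)$ survives, so $a(\mathbf o)\ge W$. By (10),

$$\psi(\chi^S)\ge a(\mathbf o)+\varphi(\mathbf o)-W-1\ge0.$$

Hence $\psi\ge0$ on $\mathcal P\supseteq\mathcal R$.

For an exact choice $\mathbf o$, the attack $\{(v,o):o<o_v\}$ leaves $T(\mathbf o)$ as a minimum spanning tree, with weight $r_0$. Its incidence vector lies in $\mathcal P^\circ\subseteq\mathcal R$, and $\psi$ takes the value $\varphi(\mathbf o)-1$ there. These values form the matrix $M$. Apply (F1). □

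### Proof of Theorem 3

Choose $\tau$ so that $h>10t$ and $(h-10t)/(2h+1)>1/2-\varepsilon$, and fix $p$. Given $n$, let $b$ be the largest integer with $p^{b(d+1)}\le n/\log n$, and set $k=n-q$. Then

$$k=(1-o(1))n\qquad\text{and}\qquad Q=n^{1/(d+1)-o(1)}.$$

For large $n$, the graph $\Gamma$ exists and $Q$ is large. Theorem 2 and Proposition 5 give

$$\operatorname{xc}(\mathcal R)\ge Q^{(h-10t)k}-1\ge n^{(1/2-\varepsilon)n}.$$

The weights have $O(khb\log(2pd))=O_\varepsilon(n\log n)$ bits. Since $\varepsilon$ is arbitrary, Theorem 1 gives the final assertion. □

### Proof of Corollary 1

Fixing the binary variables gives at most $2^B$ linear systems. Their projections are polytopes whose union has convex hull $\mathcal P$. By (F2), $\operatorname{xc}(\mathcal P)\le2^B(N+1)$, and Theorem 3 gives the lower bound.

For the construction, order the edges by nondecreasing weight. One bit decides whether the other $n\lceil\log_2n\rceil$ bits encode parent pointers or a vertex bipartition. Map a spanning tree $T$ with $w(T)\ge r$ to $\chi^{S(T)}$, a proper bipartition to the incidence vector of its cut, and every other string to $\mathbf 1$.

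This map is computable in polynomial time, hence by a polynomial-size Boolean circuit. The usual linear inequalities for AND and NOT gates force the correct output $\mathbf z$ when the inputs are binary, even if the gate variables are continuous. Add the constraints $\mathbf z\le\mathbf x\le\mathbf 1$. By the proof of Theorem 1, every output is feasible and every feasible attack contains an output. The projection therefore has convex hull $\mathcal P$. □

## References

Alon N, Newman I, Shen A, Tardos G, Vereshchagin N (2007) Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics* 28(1):134–144.

Balas E (1979) Disjunctive programming. *Annals of Discrete Mathematics* 5:3–51.

Beckner W (1975) Inequalities in Fourier analysis. *Annals of Mathematics* 102(1):159–182.

Bonami A (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20(2):335–402.

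Frederickson GN, Solis-Oba R (1999) Increasing the weight of minimum spanning trees. *Journal of Algorithms* 33(2):244–266.

Friedman J (2008) A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society* 195(910).

Göös M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47(1):241–269.

Göös M, Lovett S, Meka R, Watson T, Zuckerman D (2016) Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45(5):1835–1869.

Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259:613–622.

Horowitz E, Sahni S (1974) Computing partitions with applications to the knapsack problem. *Journal of the ACM* 21(2):277–292.

Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

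Kothari PK, Meka R, Raghavendra P (2022) Approximating rectangles by juntas and weakly exponential lower bounds for LP relaxations of CSPs. *SIAM Journal on Computing* 51(2).

Luo J, Wang C, Wang C, Yu W (2026) Two $(2+\epsilon)$-approximation algorithms for minimum spanning tree interdiction. arXiv:2611.24526.

Martin RK (1991) Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters* 10(3):119–128.

Ostrovsky R, Rabani Y, Siman Tov Y (2025) Budget and profit approximations for spanning tree interdiction. arXiv:2507.19178.

Pelleriti N, Pokutta S (2026) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Pokutta S, Van Vyve M (2013) A note on the extension complexity of the knapsack polytope. *Operations Research Letters* 41(4):347–350.

Rothvoss T (2017) The matching polytope has exponential extension complexity. *Journal of the ACM* 64(6):41.

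Wei N, Walteros JL, Pajouh FM (2021) Integer programming formulations for minimum spanning tree interdiction. *INFORMS Journal on Computing* 33(4):1461–1480.

Weninger N, Fukasawa R (2024) Interdiction of minimum spanning trees and other matroid bases. arXiv:2407.14906.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.
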